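# Defense against Flooding under Shuffle-DP with an Untrusted Setup

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shuffle model of differential privacy is meant to protect users from the analyzer. In the recent poisoning defense of Wang et al., the analyzer gives each group of users a secret ID to attach to their messages. An analyzer that gives every user a different ID undoes the shuffling. We ask how well poisoning can be resisted when privacy must hold whatever credentials the analyzer issues.

The answer depends on the ratio of the number $B$ of injected messages to the number $M$ of honest messages. For bit counting with $n$ users, $k$ of them corrupted, the optimal error is
$$\tilde\Theta\Big(\tfrac1\varepsilon\min\big\{(k+1)\sqrt{1+B/M},\ \sqrt n\big\}\Big).$$
We prove this for all $B$ when $k$ is polylogarithmic, and for $B\ge 40(k+1)^2M$ when $k\le\sqrt n$. Against a flood as large as the honest traffic, our protocol matches the error and message complexity of Wang et al. without trusting the analyzer. Against much larger floods, every protocol for every query can be simulated in the local model.

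## 1 Introduction

With a trusted curator, differential privacy (DP) [14] allows $n$ bits to be counted with error $O(1/\varepsilon)$. In the local model, where users trust nobody, the optimal error is $\Theta(\sqrt n/\varepsilon)$ [5, 8]. Shuffle-DP [12, 16] passes all messages through an anonymous channel and recovers the curator's accuracy [17]. The analyzer only receives messages in this model, so privacy holds however it behaves.

The same anonymity lets an attacker flood the channel with fake messages. Wang et al. [23] gave the first general defense. They arrange the users in a binary tree, run a shuffle protocol at every node, and replace any result that disagrees with those of its children. For constant $\varepsilon$, one corrupted user then causes error $O(\log^3 n)$.

### 1.1 Tagging Attack

The defense needs to keep attackers out of groups to which they do not belong. Wang et al. consider an authenticating shuffler unrealistic. Instead, the analyzer picks a random ID for each group, tells it to the members, and discards messages without it [23, Section 3].

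Suppose the analyzer gives each member an independent ID. Every user still receives a random string and notices nothing, but the messages can now be sorted by sender. In the root group, a user running the protocol of [17] adds noise only with probability $O(\log(1/\delta)/(\varepsilon n))$. The analyzer therefore reads off almost every input.

This does not contradict [23], which assumes a semi-honest analyzer. It shows that the defense relies on trust that ordinary shuffle protocols do not need.

| Protocol | Private if the analyzer cheats | Messages per user | Error, no attack | Error under attack |
|---|---|---|---|---|
| Ghazi et al. [17] | yes | $1+o(1)$ | $O(1)$ | $O(1)+B$ |
| Wang et al. [23] | no | $O(\log n)$ | $O(1)$ | $O(\log^3 n)$ |
| Local model (Section 3) | yes | $1$ | $O(\sqrt n)$ | $O(\sqrt n)$ |
| Our protocol, $m\ge 2\lceil\log n\rceil$ | yes | $O(m)$ | $O(1)$ | $O\big(\log^3 n\,\sqrt{1+B/(mn)}\big)$ |
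| Our lower bound | yes | $m$ | any | $\Omega\big(\min\{\sqrt{B/(mn)},\sqrt n\}\big)$ |

*Table 1. Bit counting with one corrupted user who sends $B$ messages, for constant $\varepsilon$ and $\delta=n^{-2}$.*

**Problem Statement.** *What is the least error achievable under poisoning attacks, if privacy must hold for every choice of credentials by the analyzer?*

### 1.2 Our Results

**Theorem 1.1.** Let $\delta=n^{-c}$ for a constant $c\ge1$, let $n^{-1/2}\le\varepsilon\le1$, and let $0\le k\le\sqrt n$. Let $M$ be at least a sufficiently large constant times $n\log n+\varepsilon^{-2}\log^3n$.

Consider bit counting protocols that send at most $M$ messages in expectation and are $(\varepsilon,\delta)$-private for all credentials. Let $\alpha^*$ be the least error that such a protocol can guarantee with probability $0.9$ against $k$ corrupted users and $B$ injected messages. Then
$$\alpha^*=O\Big(\tfrac1\varepsilon\min\big\{(k+1)\log^3 n\,\sqrt{1+B/M},\ \sqrt n\big\}\Big).$$
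If $B\ge40(k+1)^2M$, then also
$$\alpha^*=\Omega\Big(\tfrac1\varepsilon\min\Big\{\tfrac{k+1}{\log(k+2)}\sqrt{B/M},\ \sqrt n\Big\}\Big).$$

For polylogarithmic $k$, the setting of [23], this determines $\alpha^*$ up to polylogarithmic factors for every $B$. When $B\ge40M$, use the lower bound with $k=0$. Otherwise use the standard $\Omega(1/\varepsilon)$ bound of central DP.

Our contributions are as follows.

- **A limit for all queries (Section 3).** Any protocol that withstands $B\gg nM$ injected messages can be run in the local model. For such floods, some trust in the setup is therefore necessary to gain anything from shuffling.
- **A protocol (Section 4).** We replace the IDs by short tags that can be forged by chance, and have honest users send random messages. Enough of these carry valid tags, under any key, to give privacy. A flood that does not know a group's key adds only zero-mean noise to that group's result. Polylogarithmic error is retained for $B=O(M)$, which includes the $n$-message attack on counting evaluated in [23].
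- **A matching lower bound (Section 5).** It allows arbitrary credentials, message lengths and analyzers. It also shows that the number of corrupted users multiplies the effect of the flood.

Section 6 extends the bounds to summation, frequency estimation and range counting.

### 1.3 Related Work

Cheu, Smith and Ullman [11] showed that local privacy itself enables manipulation. In the shuffle model, other defenses bound the number of messages per user [1], enforce such a bound with blind signatures [13], or give the shuffler extra duties [20]. Binary trees of user groups were used earlier to tolerate dropouts [9]. Attacks in which a server gives clients inconsistent parameters are known in federated learning [21]. We know of no earlier bounds that relate flood size to accuracy under an untrusted setup.

Our protocol uses the tree and essentially the recovery rule of [23]. Its message format is a secretly keyed version of the hashing protocol of Luo, Wang and Yi [19]. Its privacy proof is a blanket argument in the style of [3, 19]. Hiding authenticated messages among random ones goes back to Rivest [22], and deliberate false positives appear in fuzzy message detection [4].

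Our lower bound pads real messages with those of simulated users, as Balcer et al. [2] did to obtain pan-privacy. It also uses a fingerprinting identity [15] and moment matching [7, 18].

## 2 Preliminary

### 2.1 Notation

The dataset is $D=(x_1,\dots,x_n)$ with $n\ge2$, and $Q(D)$ is the query. For bit counting, $Q(D)=\sum_i x_i$ with $x_i\in\{0,1\}$. We write $+$ for the union of multisets, $[U]$ for $\{1,\dots,U\}$, and $\log$ for $\log_2$. Messages and credentials come from countable sets. Throughout, $0<\varepsilon\le1$.

### 2.2 Differential Privacy

Random variables $X,X'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for all $E$, and likewise with $X,X'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two datasets that differ in one entry.

Indistinguishability is preserved by post-processing and by taking mixtures. The two ends of a chain of $r$ steps, each $(\gamma,\delta_0)$-indistinguishable, are $(r\gamma,\,re^{r\gamma}\delta_0)$-indistinguishable.

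### 2.3 Shuffle-DP with an Untrusted Setup

A protocol has three steps.

1. The analyzer runs a data-independent *setup*. This produces a private *credential* $c_i$ for each user, and a state $\sigma$ that includes all credentials.
2. User $i$ sends a finite multiset $\mathcal R_i(c_i,x_i)$ to a shuffler that accepts messages from anyone.
3. The analyzer receives the union $Z$ of all messages and outputs $\mathcal A(\sigma,Z)$.

Several such shufflers are equivalent to one with labelled messages, so the model includes [23]. The protocol has *traffic* $M$ if, on every dataset, an honest execution sends at most $M$ messages in expectation.

**Definition 2.1.** A protocol is *$(\varepsilon,\delta)$-private* if $D\mapsto\sum_{i}\mathcal R_i(c_i,x_i)$ is $(\varepsilon,\delta)$-DP for every fixed $(c_1,\dots,c_n)$. It is *robustly private* if this also holds when the sum is restricted to any set of at least $n/2$ users.

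Robust privacy [2] covers corrupted users who withhold noise or collude with the analyzer. The protocols of Theorems 3.1 and 4.3 satisfy it. Our lower bounds assume only the weaker notion.

### 2.4 Poisoning Attacks

A *$(k,B)$-attack* chooses a set $K$ of at most $k$ users before the setup. It sees the dataset and the credentials of $K$, but not the other users' credentials, coins or messages. It replaces the messages of $K$ by any multiset of at most $B$ messages. For $k=0$, this is a flood by an outsider.

A protocol is *$(\alpha,\beta)$-accurate* against these attacks if, for every dataset and every such attack, its error exceeds $\alpha$ with probability at most $\beta$. Accuracy is measured with an honest setup, since the analyzer is the party that wants the answer.

## 3 A Straw-man Solution

The simplest private defense gives up anonymity. Each user receives a personal ID, uniform in a set of size at least $4n(n+B)/\beta$, and sends it with an $\varepsilon$-randomized response. The analyzer keeps one bit per issued ID, using a default if it finds none or several. It outputs the debiased sum.

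**Theorem 3.1.** This protocol is robustly $(\varepsilon,0)$-private. Against $(k,B)$-attacks, its error is $O\big((\sqrt{n\log(2/\beta)}+k)/\varepsilon\big)$ with probability at least $1-\beta$.

*Proof.* Each message is locally private for every ID. With probability at least $1-\beta/2$, the IDs are distinct and the attacker guesses no honest ID. Each debiased bit has magnitude $O(1/\varepsilon)$. Apply Hoeffding's inequality to the honest bits, and bound the other $k$ by their magnitude. ∎

For large floods, nothing beats the local model. Fix a default input $x^\circ$, equal to $0$ for bit counting. A *decoy* $W$ is the multiset of all messages in a simulated honest execution, with a fresh setup and all inputs equal to $x^\circ$. Anyone can sample a decoy, and $\mathbb E|W|\le M$.

**Lemma 3.2.** In an $(\varepsilon,\delta)$-private protocol, $\mathcal R_i(c_i,x)+W$ and $\mathcal R_i(c_i,x')+W$ are $(\varepsilon,\delta)$-indistinguishable for all $i,c_i,x,x'$.

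*Proof.* Fix the decoy's credentials $c'_1,\dots,c'_n$. Apply Definition 2.1 with credential $c_i$ for user $i$, and with credential $c'_j$ and input $x^\circ$ for each $j\ne i$. Adding the remaining part $\mathcal R_i(c'_i,x^\circ)$ of the decoy is post-processing. Finally, average over $c'$. ∎

**Theorem 3.3.** Suppose that an $(\varepsilon,\delta)$-private protocol with traffic $M$ is $(\alpha,\beta)$-accurate for a query $Q$ against $(0,B)$-attacks. Then a one-round, public-coin, $(\varepsilon,\delta)$-locally private protocol answers $Q$ within error $\alpha$ with probability at least $1-\beta-nM/B$.

*Proof.* Run the setup with public coins. User $i$ reports $\mathcal R_i(c_i,x_i)+W_i$, using its own decoy $W_i$. This is locally private by Lemma 3.2. Apply $\mathcal A$ to the union of the reports, which is an honest execution plus the outsider flood $\sum_iW_i$. By Markov's inequality, this flood exceeds $B$ messages with probability at most $nM/B$. ∎

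## 4 Methodology

We solve a problem that covers all our applications. Each user holds a set $x_i\subseteq[U]$ of at most $s$ items. The query is $Q(a)=|\{i:a\in x_i\}|$ for $a\in[U]$, with error measured in $\ell_\infty$. Bit counting is the case $s=U=1$.

### 4.1 Short-Tag Protocol

Suppose there are at most $n$ publicly known groups, and each user belongs to at most $H$ of them. For $0<\delta,\beta<1$, set
$$\lambda=\frac{48s^2H^2}{\varepsilon^2}\ln\frac{6sH}{\delta},\qquad\text{and assume}\qquad M\ge\max\{2sHn,\ 8\lambda\}.\tag{1}$$
Choose the following parameters:

- the number of tags $\tau\ge2$, the largest power of two that is at most $M/(4\lambda)$;
- the number of nonces $\nu$, the smallest power of two that is at least $4M(M+B)/\beta$;
- $t$, the smallest even integer that is at least $\log(32nU/\beta)$.

**Setup.** For each group $v$, independently draw a key $h_v:[\nu]\times[U]\to[\tau]$ from a $2t$-wise independent family with uniform values. Truncated polynomials of degree less than $2t$ over a large enough binary field form such a family. Give $h_v$ to the members of $v$. A user replaces a missing or malformed key by a fixed function.

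**Randomizer.** User $i$ sends two kinds of messages, both from $[\nu]\times[\tau]$.

1. *Real messages.* For each group $v\ni i$ and each item $a\in x_i$, it draws a fresh uniform nonce $y$ and sends $(y,h_v(y,a))$.
2. *Cover messages.* It sends $\mathrm{Poisson}(M/(2n))$ independent uniform messages.

Messages carry no group label. By (1), the traffic is at most $M$.

**Analyzer.** Remove duplicates, and let $N$ be the number of remaining messages. Let $X_v(a)$ count those messages $(y,z)$ with $z=h_v(y,a)$. Define
$$\tilde Q_v(a)=\frac{X_v(a)-N/\tau}{1-1/\tau},\qquad \theta=4\sqrt{tN/\tau+t^2}.$$
Here $\tilde Q_v$ estimates $Q_v$, the query restricted to group $v$. Removing duplicates prevents an attacker from amplifying a lucky guess by repeating it.

**Lemma 4.1.** The protocol is robustly $(\varepsilon,\delta)$-private.

*Proof.* Fix arbitrary keys and a set of at least $n/2$ users. Let $\Pi$ be their cover messages. The multiplicities in $\Pi$ are independent Poisson variables with a common mean, and their total mean is at least $M/4$.

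A real message $Y$ is uniform on a set $S=\{(y,h(y,a)):y\in[\nu]\}$. Whatever $h$ is, $S$ is a $1/\tau$ fraction of the message space. So the number $X$ of cover messages in $S$ is Poisson with some mean $\lambda'\ge\lambda$. For a multiset $z$ with $z(S)$ elements in $S$, the Poisson mass function gives
$$\Pr[\Pi+\{Y\}=z]=\Pr[\Pi=z]\cdot z(S)/\lambda'.$$

Let $\gamma=\varepsilon/(2sH)$. By this identity, $\Pi+\{Y\}$ and $\Pi$ are $(\gamma,\delta_0)$-indistinguishable with
$$\delta_0=\max\big\{\Pr[X+1>e^\gamma\lambda'],\ \Pr[X<e^{-\gamma}\lambda']\big\}.$$
Since $\gamma\le1/2$ and $\gamma\lambda'\ge2$, each event requires a one-sided deviation of at least $\gamma\lambda'/2$. The Chernoff bound gives $\delta_0\le e^{-\gamma^2\lambda/12}=\delta/(6sH)$.

Changing one input removes at most $sH$ real messages and adds at most $sH$. Make these changes one at a time. At each step the other real messages are independent of $\Pi$ and of the changed message, so adding them is post-processing. The chain has at most $2sH$ steps. It gives parameters $2sH\gamma=\varepsilon$ and $2sHe^\varepsilon\delta_0\le\delta$. ∎

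Call a group *clean* if it has no corrupted member. We use the following inequality of Bellare and Rompel [6, Lemma 2.3]. If $t\ge4$ is even and $X$ is a sum of $t$-wise independent $[0,1]$-valued variables, then for every $d>0$,
$$\Pr[|X-\mathbb EX|\ge d]\le8\big((t\,\mathbb EX+t^2)/d^2\big)^{t/2}.\tag{2}$$

**Lemma 4.2.** Under any $(k,B)$-attack, with probability at least $1-\beta$, every clean group $v$ satisfies $\|\tilde Q_v-Q_v\|_\infty\le\theta$, and
$$\theta=O\big(\sqrt{t\lambda(1+B/M)}+t\big).$$

*Proof.* Let $\mathcal E$ be the event that no real message of an honest user shares its nonce with another message. There are at most $M/2$ such real messages. Their nonces are uniform and independent of the other nonces and of the attack. Hence $\mathcal E$ fails with probability at most $\frac M2\cdot\frac{M+B}{\nu}\le\beta/8$.

Fix a clean group $v$ and an item $a$. Condition on the other keys, the honest nonces, the cover messages and the attacker's messages. These are jointly independent of $h_v$, and they determine $\mathcal E$. Suppose $\mathcal E$ holds. Then $N$ is fixed, and so is the set $Z'$ of distinct messages other than the real messages of group $v$. We have
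$$X_v(a)-Q_v(a)=\sum_{(y,a')}\mathbb 1[h_v(y,a')=h_v(y,a)]+\sum_{y}\mathbb 1[(y,h_v(y,a))\in Z'].$$
The first sum ranges over the nonce–item pairs used in group $v$ with $a'\ne a$. The second ranges over the nonces that occur in $Z'$.

Each indicator depends on at most two values of $h_v$, and different indicators use different nonces. They are therefore $t$-wise independent. Their total mean is $(N-Q_v(a))/\tau\le N/\tau$, so
$$\tilde Q_v(a)-Q_v(a)=\frac{X_v(a)-\mathbb EX_v(a)}{1-1/\tau}.$$
By (2) with $d=\theta/2$, this exceeds $\theta$ in magnitude with probability at most $8\cdot2^{-t}$. A union bound over $v$ and $a$ costs at most $\beta/4$.

Finally, the number of cover messages is Poisson with mean at most $M/2$. It exceeds $M+t$ with probability at most $e^{-t}\le\beta/32$. Otherwise $N\le 2M+B+t$, and the bound on $\theta$ follows from $\tau>M/(8\lambda)$. ∎

A single group already handles outsiders. For bit counting with constant $\beta$, its error is $O\big(\varepsilon^{-1}\sqrt{(1+B/M)\log(2/\delta)}\big)$.

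### 4.2 Hierarchical Short-Tag Protocol

To handle corrupted users, place the users at the leaves of a full binary tree of depth $H=\lceil\log n\rceil$. Each internal node is the group of users below it.

The analyzer computes corrected estimates from the bottom up, separately for each item.

1. At a leaf, set $\hat Q_v=0$.
2. At a node $v$ with children $u,w$, set $\hat Q_v=\tilde Q_v$ if $|\tilde Q_v-\hat Q_u-\hat Q_w|\le3\theta$. Otherwise set $\hat Q_v=\hat Q_u+\hat Q_w$.
3. Output the value at the root.

**Theorem 4.3.** Under (1), this protocol achieves the following.

- It is robustly $(\varepsilon,\delta)$-private.
- For every $k$ and every $(k,B)$-attack, with probability at least $1-\beta$ its error is at most
$$(4kH+1)\,\theta=O\Big((k\log n+1)\Big(\frac{s\log n}{\varepsilon}\sqrt{\Big(1+\frac BM\Big)\log\frac{nU}\beta\,\log\frac{6sH}{\delta}}+\log\frac{nU}\beta\Big)\Big).$$
- Each user sends at most $M/n$ messages in expectation, each of $O(\log((M+B)/\beta))$ bits.

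*Proof.* Privacy is Lemma 4.1, and the communication bound follows from the parameters. For the error, assume the event of Lemma 4.2 and fix an item. Let $e_v=|\hat Q_v-Q_v|$.

At a leaf, $e_v\le1\le\theta$. At a clean internal node, both children have error at most $\theta$ by induction. The test therefore passes, and $e_v\le\theta$. At any other internal node, the rule guarantees $e_v\le e_u+e_w+3\theta$.

Let $J\le kH$ be the number of internal nodes that are not clean. If $J=0$, we are done. Otherwise these nodes form a subtree containing the root. It has $J+1$ children outside it, each a leaf or a clean node. Expanding the recurrence bounds the error at the root by $3J\theta+(J+1)\theta$. ∎

The protocol does not need to know $k$, and $B$ affects only the length of the nonces.

### 4.3 Optimization for Attack-Free Executions

As in [23], we can keep the accuracy of an ordinary shuffle protocol when nobody attacks. Let $\mathcal P_0$ be such a protocol, with no setup and with error $\alpha_0$. Run it alongside ours on separately labelled messages, splitting $\varepsilon$, $\delta$ and $\beta$ equally. Output its answer if it is within $\alpha_0+\theta$ of ours, and output ours otherwise.

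The combination is private by basic composition, and robustly private if $\mathcal P_0$ is. Without an attack, the test passes whenever both error bounds hold, so the error is $\alpha_0$. Under attack, the error grows by at most $\alpha_0+\theta$. Taking $\mathcal P_0$ from [17] gives our entry in Table 1.

## 5 Lower Bound

**Theorem 5.1.** Let $\delta\le1/n$ and $T=B/(40M)\ge1$. Suppose that an $(\varepsilon,\delta)$-private bit counting protocol with traffic $M$ is $(\alpha,0.1)$-accurate against $(k,B)$-attacks. With $\kappa=\max\{1,\min\{k,\lfloor\sqrt T\rfloor\}\}$,
$$\alpha+1\ \ge\ \frac1{100}\min\Big\{n,\ \frac{\sqrt n}\varepsilon,\ \frac{\kappa\sqrt T}{\varepsilon\lceil\log(6\kappa)\rceil}\Big\}.$$

*Intuition.* An accurate analyzer must respond to a typical user's input. By Lemma 3.2, a decoy hides that input, so the analyzer must respond $1/\varepsilon$ times as strongly to some feature of a decoy. A flood of $T$ decoys then causes error $\sqrt T/\varepsilon$. The feature can be computed from the user's credential. Each corrupted user can therefore bias about $\sqrt T$ decoys, within the natural fluctuation of the flood, and these biases add up.

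Put $C=\alpha+1$. For the rest of the proof we may assume
$$C\le\tfrac1{100}\min\{n,\sqrt n/\varepsilon\}.\tag{3}$$

### 5.1 The Effect of One Decoy

Run the honest setup. Independently, draw $p$ uniformly from $[1/4,3/4]$. Given $p$, let the inputs $x_i$ be independent Bernoulli$(p)$ bits. Let $Y_i=\mathcal R_i(c_i,x_i)$, and let $W$ be an independent decoy.

Let $\phi$ clip real numbers to $[-C,C]$. The clipped signed error when a multiset $V$ is injected is
$$F(V)=\phi\Big(\mathcal A\big(\sigma,\textstyle\sum_iY_i+V\big)-\sum_ix_i\Big).$$
All expectations include the analyzer's coins.

Call a random multiset $V$ *admissible* if $\mathbb E|V|\le2TM$ and it is generated as follows. A set $K$ of at most $k$ users is chosen independently of everything above. Then $V$ is computed from $K$, the credentials of $K$, and fresh coins.

Consider the attack in which $K$ sends its honest messages together with $V+W$. On any dataset, it sends at most $(2T+2)M\le B/10$ messages in expectation. It thus agrees with a $(k,B)$-attack with probability at least $0.9$. For every dataset, it follows that
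$$\Pr\Big[\big|\mathcal A\big(\sigma,\textstyle\sum_iY_i+V+W\big)-\sum_ix_i\big|\le\alpha\Big]\ge0.8.\tag{4}$$

We now define the feature. For fixed $c_i$, let $P_{i,b}$ be the mass function of $\mathcal R_i(c_i,b)+W$, and let $\bar P_i=(P_{i,0}+P_{i,1})/2$. Let $\zeta_i$ be $(P_{i,1}-P_{i,0})/(\varepsilon\bar P_i)$ clipped to $[-1,1]$, with $\zeta_i=0$ where $\bar P_i=0$. Then
$$P_{i,1}-P_{i,0}=\varepsilon\zeta_i\bar P_i+r_i,\qquad\|r_i\|_1\le2\delta.\tag{5}$$
To see this, note that $|r_i|=(|P_{i,1}-P_{i,0}|-\varepsilon\bar P_i)_+$. Since $\varepsilon/2\ge(e^\varepsilon-1)/(e^\varepsilon+1)$, this is at most $(P_{i,1}-e^\varepsilon P_{i,0})_++(P_{i,0}-e^\varepsilon P_{i,1})_+$. Each term has total mass at most $\delta$ by Lemma 3.2.

Let $Y_i^*=\mathcal R_i(c_i,b^*)$ be a fresh run on a uniform bit $b^*$. Define
$$g_i(w)=\mathbb E[\zeta_i(Y_i^*+w)\mid c_i].$$
This function is determined by $i$ and $c_i$, and $|g_i|\le1$. Summing (5) over all multisets gives
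$$\big|\mathbb E[g_i(W)\mid c_i]\big|\le2\delta/\varepsilon.\tag{6}$$

**Lemma 5.2.** For every admissible $V$,
$$\frac1n\sum_{i=1}^n\mathbb E\big[(F(V+W)-F(V))\,g_i(W)\big]\ge\frac1{5\varepsilon}.$$

*Proof.* Define
$$\Gamma_i(z)=\mathbb E\Big[\phi\Big(\mathcal A\big(\sigma,\textstyle\sum_{j\ne i}Y_j+V+z\big)-\sum_{j\ne i}x_j-\tfrac12\Big)\ \Big|\ p,\sigma,V\Big],$$
$$\Delta=\frac1n\sum_i\mathbb E\sum_z\Gamma_i(z)\big(P_{i,1}(z)-P_{i,0}(z)\big).$$
We bound $\Delta$ from below using accuracy, and from above using privacy.

*Accuracy.* Let $e_{i,b}$ be the unclipped signed error when $V+W$ is injected and $x_i$ is forced to equal $b$. The $i$-th term of $\Delta$ is $\mathbb E\phi(e_{i,1}+\frac12)-\mathbb E\phi(e_{i,0}-\frac12)$. The function $\phi$ is nondecreasing and has slope $1$ on $[-\alpha-1,\alpha+1]$. By (4), this term is at least
$$0.8+\mathbb E[\phi(e_{i,1})-\phi(e_{i,0})].$$

Let $m(p)=\mathbb E[F(V+W)\mid p]$. The triple $(\sigma,V,W)$ is independent of $p$ and the inputs. Differentiating the product distribution of the inputs therefore gives
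$$m'(p)=\sum_i\mathbb E[\phi(e_{i,1})-\phi(e_{i,0})\mid p].$$
Since $\mathbb E\,m'(p)=2(m(3/4)-m(1/4))\ge-4C$, we obtain
$$\Delta\ge0.8-4C/n.\tag{7}$$

*Privacy.* By (5) and $|\Gamma_i|\le C$,
$$\Delta\le\frac\varepsilon n\sum_i\mathbb E\big[\Gamma_i(Y_i^*+W)\,\zeta_i(Y_i^*+W)\big]+2\delta C.\tag{8}$$
We show that $\Gamma_i(Y_i^*+W)$ depends little on $Y_i^*$. Let $\mathcal F=(p,\sigma,V,W)$, and put
$$\bar F=\mathbb E[F(V+W)\mid\mathcal F],\qquad F_i=\mathbb E[F(V+W)\mid\mathcal F,x_i,Y_i].$$
Given $\mathcal F$, the pairs $(x_i,Y_i)$ are independent. So the variables $F_i-\bar F$ are projections of $F(V+W)$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_i\mathbb E(F_i-\bar F)^2\le C^2$, and hence $\frac1n\sum_i\mathbb E|F_i-\bar F|\le C/\sqrt n$.

As $\phi$ is $1$-Lipschitz, $|\Gamma_i(Y_i+W)-F_i|\le\frac12$ always. Given $\mathcal F$, the mass function of $(b^*,Y_i^*)$ is at most twice that of $(x_i,Y_i)$, because $p\in[1/4,3/4]$. Therefore
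$$\frac1n\sum_i\mathbb E\big|\Gamma_i(Y_i^*+W)-\bar F\big|\le\frac12+\frac{2C}{\sqrt n}.$$
Moreover,
$$\mathbb E[\bar F\,\zeta_i(Y_i^*+W)]=\mathbb E[\bar F\,g_i(W)]=\mathbb E[F(V+W)\,g_i(W)].$$
Substituting into (8), and using $|\zeta_i|\le1$, gives
$$\Delta\le\frac\varepsilon n\sum_i\mathbb E[F(V+W)g_i(W)]+\frac\varepsilon2+\frac{2\varepsilon C}{\sqrt n}+2\delta C.\tag{9}$$

Finally, $W$ is independent of $(F(V),\sigma)$, so (6) gives $\varepsilon\,|\mathbb E[F(V)g_i(W)]|\le2\delta C$. Combine this with (7) and (9). Then $\varepsilon$ times the left side of the lemma is at least
$$0.8-\frac{4C}n-\frac\varepsilon2-\frac{2\varepsilon C}{\sqrt n}-4\delta C\ \ge\ 0.8-0.04-0.5-0.02-0.04=0.2,$$
where we used (3), $\varepsilon\le1$ and $\delta\le1/n$. ∎

### 5.2 Flooding with Many Decoys

Let $\mu$ be the distribution of a decoy. For a bounded function $\rho\ge0$, define the flood $V[\rho]=\sum_wX_w\cdot w$, where the $X_w$ are independent Poisson variables with means $\rho(w)\mu(w)$. Thus $V[T]$ is the union of $\mathrm{Poisson}(T)$ independent decoys.

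**Lemma 5.3.** Let $T/2\le\rho\le3T/2$, $|g|\le1$ and $|\Psi|\le C$. For $|u|\le\sqrt T/2$,
$$\mathbb E\,\Psi(V[\rho+ug])=\sum_{\ell\ge0}a_\ell u^\ell,\qquad |a_\ell|\le eC\,T^{-\ell/2}.$$
Moreover, $a_1=\mathbb E[(\Psi(V[\rho]+W)-\Psi(V[\rho]))\,g(W)]$.

*Proof.* The likelihood ratio of the counts $(X_w)$ under $\rho+ug$, relative to $\rho$, is
$$\Lambda_u=e^{-u\sum_wg(w)\mu(w)}\prod_w\Big(1+\frac{ug(w)}{\rho(w)}\Big)^{X_w}.$$
So the expectation equals $f(u)=\mathbb E[\Psi(V[\rho])\Lambda_u]$.

For complex $u$, we have $|\Lambda_u|\le e^{|u|}(1+2|u|/T)^{\sum_wX_w}$, which is integrable. Hence $f$ is entire. The Poisson generating function gives
$$\mathbb E|\Lambda_u|^2=\exp\Big(|u|^2\sum_w\frac{g(w)^2\mu(w)}{\rho(w)}\Big)\le e^{2|u|^2/T}.$$
Thus $|f|\le eC$ on the circle $|u|=\sqrt T$, and Cauchy's estimate bounds the coefficients.

For $a_1$, differentiate $\Lambda_u$ at $0$ and use the Poisson identity $\mathbb E[X_w\Psi(V[\rho])]=\rho(w)\mu(w)\,\mathbb E\Psi(V[\rho]+w)$. ∎

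The higher-order terms could cancel the gain from $a_1$. The next lemma lets us isolate the linear term.

**Lemma 5.4.** For every integer $L\ge1$, there are distributions $\pi_+,\pi_-$ on $I=[-\sqrt T/2,\sqrt T/2]$ such that every real polynomial $P$ of degree at most $L$ satisfies
$$\mathbb E_{\pi_+}P-\mathbb E_{\pi_-}P=\frac{\sqrt T}L\,P'(0).$$

*Proof.* Bernstein's inequality for polynomials states that $|P'(0)|\le(2L/\sqrt T)\max_I|P|$. By the Hahn–Banach and Riesz theorems, the functional $P\mapsto\frac{\sqrt T}LP'(0)$ is therefore integration against a signed measure on $I$ of total variation at most $2$. Taking $P=1$ shows that its positive and negative parts have equal mass, at most $1$ each. Add the same atom at $0$ to both parts to make them probability distributions. ∎

*Proof of Theorem 5.1.* We apply Lemma 5.3 with $\Psi=F$. To do so, we condition on everything except the decoys and then average. The bounds on the coefficients survive the averaging.

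*Case $k=0$.* The flood $V[T]$ uses no credentials and is admissible. Apply Lemma 5.3 with $\rho=T$ and $g=g_i$, and average over $i$. With Lemma 5.2, this gives $1/(5\varepsilon)\le eC/\sqrt T$. So $C\ge\sqrt T/(14\varepsilon)$, which suffices.

*Case $k\ge1$.* Corrupt $\kappa$ users $q_1,\dots,q_\kappa$, drawn independently and uniformly with replacement. For $\xi\in I^\kappa$, let
$$\rho_\xi=T+\sum_{j=1}^\kappa\xi_j\,g_{q_j},\qquad\Phi(\xi)=\mathbb E\,F(V[\rho_\xi]).$$
Since $\kappa\le\sqrt T$, we have $T/2\le\rho_\xi\le3T/2$. The function $\rho_\xi$ uses only the corrupted users' credentials. So $V[\rho_\xi]$ is admissible.

Fix $j$ and all coordinates of $\xi$ other than $\xi_j$. By Lemma 5.3, $\Phi=\sum_\ell a_\ell\xi_j^\ell$ with $|a_\ell|\le eCT^{-\ell/2}$. When $\xi_j=0$, the flood does not depend on $q_j$. So $a_1$ is exactly the average in Lemma 5.2, and $a_1\ge1/(5\varepsilon)$.

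Let $L=\lceil\log(6\kappa)\rceil$. On $I$, the terms of degree above $L$ have total magnitude at most $eC2^{-L}$. By Lemma 5.4,
$$\mathbb E_{\xi_j\sim\pi_+}\Phi-\mathbb E_{\xi_j\sim\pi_-}\Phi\ \ge\ \frac{\sqrt T}{5\varepsilon L}-2eC\,2^{-L}\ \ge\ \frac{\sqrt T}{5\varepsilon L}-\frac C\kappa.$$

This holds for all values of the other coordinates. Start with independent coordinates drawn from $\pi_-$, and switch them to $\pi_+$ one at a time. Since $|\Phi|\le C$, summing the $\kappa$ inequalities gives
$$2C\ge\frac{\kappa\sqrt T}{5\varepsilon L}-C.$$
Hence $C\ge\kappa\sqrt T/(15\varepsilon L)$. ∎

*Proof of Theorem 1.1.* For the upper bound, take the better of Theorem 3.1 and Theorem 4.3 with $s=U=1$.

For the lower bound, $B\ge40(k+1)^2M$ gives $\kappa=\max\{1,k\}$ in Theorem 5.1, and $\varepsilon\ge n^{-1/2}$ gives $\sqrt n/\varepsilon\le n$. Also $\alpha\ge1/2$. Otherwise the accurate outputs for two neighboring datasets would be disjoint, forcing $0.9\le0.1e^\varepsilon+\delta$, which is false. So $\alpha+1\le3\alpha$. ∎

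**Remark.** Privacy enters the lower bounds only through Lemma 3.2. There every user receives a credential from some honest run of the setup, so no individual user could detect the cheating. The attacks for Theorem 3.3 and for $k=0$ merely simulate the protocol, and are efficient whenever it is. The attack for $k\ge1$ evaluates $g_i$ and may be inefficient.

## 6 Application

Let $\log U=O(\log n)$. Take the other parameters as in Theorem 1.1, with $M$ also satisfying (1) for the relevant $s$. Write $\alpha_1=(k+1)\sqrt{1+B/M}/\varepsilon$.

**Summation.** Represent $x_i\in\{0,\dots,U\}$ by the positions of the ones in its binary expansion, so $s=O(\log U)$. Weight the estimated counts by powers of two. The weights sum to at most $2U$, so the error is $\tilde O(U\alpha_1)$.

**Frequency estimation.** Take $s=1$. The $\ell_\infty$ error is $O(\alpha_1\log^3n)$.

**Range counting.** Represent $x_i$ by the $O(\log U)$ dyadic intervals that contain it. Every range is a disjoint union of $O(\log U)$ dyadic intervals, so the $\ell_\infty$ error is $\tilde O(\alpha_1)$.

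Each query contains bit counting, scaled by $U$ for summation, when the inputs are restricted to two values. By Theorem 5.1, all three bounds are optimal up to polylogarithmic factors whenever $B\ge40(k+1)^2M$ and $\alpha_1\le\sqrt n/\varepsilon$.

## 7 Conclusion

When the analyzer cannot be trusted to issue credentials, the optimal error grows as the square root of the ratio of flood to honest traffic, until it reaches the error of the local model. Doing better requires something outside our model, such as a trusted issuer or an authenticating shuffler.

Three questions remain open.

1. What is the optimal error when $k$ exceeds both $\sqrt{B/M}$ and every polylogarithm of $n$? Our bounds do not match there.
2. Can the polylogarithmic gaps be closed?
3. Our analyzer tests every message against $n-1$ keys for each item. Can the same guarantees be achieved in nearly linear time?
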